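# Ridge Regression: Folds, Hold-Out Fractions, and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

In a random-effects linear model, the ridge penalty chosen by $K$-fold cross-validation becomes consistent once it is multiplied by $(K-1)/K$. This removes the usual reason to prefer many folds, and raises three questions: (1) how large is the remaining error? (2) what fraction of the data should be held out? and (3) can cross-validation match maximum likelihood? We answer them for general feature covariance, with dimension proportional to sample size. We find the limit laws of the selected penalty and of its regret. Leave-one-out is never optimal: repeated splits with a suitable positive hold-out fraction always do better, and for weak signals the best fraction tends to one third. If the fraction is drawn uniformly from $(0,1)$ for each split, ordinary squared-error cross-validation attains the Cramér–Rao bound. No other distribution of the fraction does.

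## 1 Introduction

The number of folds in cross-validation (CV) is usually presented as a compromise. Few folds are cheap, but they train on too little data. Leave-one-out avoids this bias, and for ridge regression it costs only one fit, so it appears to be the best choice. However, Liu & Dobriban (2020) observed that under random effects the bias in the selected penalty is a known factor, and can be removed by multiplying by $(K-1)/K$. After this correction every $K$ targets the same optimal penalty. We ask which splitting scheme estimates it most accurately.

First, we prove a central limit theorem for the corrected penalty. It covers leave-one-out, single and repeated $K$-fold CV, and Monte Carlo CV with random hold-out sizes. The variances are explicit, and they determine the regret of the refitted estimator.

Second, we show that the variance strictly decreases as the hold-out fraction moves away from zero, for every covariance and signal strength. For instance, ten-fold CV with enough repetitions beats leave-one-out whenever $p/n\le0.7$. We also find when a single partition into many folds is enough.

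Third, we show that averaging validation errors over a uniformly distributed hold-out fraction is asymptotically equivalent to maximum likelihood. The uniform law is the only one with this property. In comparison, leave-one-out loses a factor of up to two for uncorrelated features, and an unbounded factor in general.

The main difficulty is the covariance between the derivatives of two validation errors with overlapping training sets. We compute it by expanding each error into orthogonal terms in a free probability space. The centering device behind the expansion goes back to Haagerup (1997) and is related to subordination (Biane, 1998). The leading term reflects the known equivalence between subsampling or sketching and additional ridge regularization (Patil & Du, 2023; Patil & LeJeune, 2024).

In proportional asymptotics, CV is known to tune ridge regression optimally to first order (Hastie et al., 2022; Patil et al., 2021; Han & Xu, 2023). Such results do not distinguish between consistent schemes. Finer recent results concern CV as an estimator of *risk*. Zou et al. (2026) find the orders of its bias and variance, and Pintelas (2027) finds its exact variance and limit law for ridge at a fixed penalty. Under their regularity conditions, O'Connell & Speiser (2026) show that the repeated $K$-fold risk estimate is, to second order, at least as variable as leave-one-out. For the selected *penalty*, we find that this ordering reverses once $K$ is large enough.

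Three other lines of work are close to ours. Stein (1990) and Bachoc (2014) compare generalized or leave-one-out CV with likelihood for Gaussian processes, and Dicker & Erdogdu (2016) study the likelihood estimator in high-dimensional regression. Marron (1987) and Hall & Robinson (2009) stabilize bandwidth selection by cross-validating on subsamples and rescaling. Finally, Fong & Holmes (2020) show that the log marginal likelihood is a sum of CV scores over all hold-out sizes, when the score is the log predictive density. Their identity is the chain rule for densities. It does not apply to squared error, which omits the predictive variances.

Section 2 gives the limit laws. Section 3 studies the hold-out fraction, and Section 4 studies efficiency. All proofs are in the Appendix.

## 2 Rescaled cross-validation

**Setup.** Let $Y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$, $\beta\sim\mathcal N(0,\alpha^2I_p/p)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ are independent, and $\alpha,\sigma>0$. We assume throughout that:

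- $p/n\to\gamma\in(0,\infty)$ and $X=U\Sigma^{1/2}$.
- The entries of $U$ are iid from a fixed law with mean zero, variance one and all moments finite.
- $\Sigma$ is deterministic with bounded norm, and its spectral distribution converges to a law $F_\Sigma$ that is not concentrated at zero.

The ridge estimator $\hat\beta(\lambda)=(X^\top X+n\lambda I)^{-1}X^\top Y$ is the posterior mean at $\lambda_n^*=p\sigma^2/(n\alpha^2)$. Write $\lambda^*=\lim\lambda_n^*$.

For a list $\mathcal S$ of validation sets, define

$$
CV(\lambda)=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\frac{\|Y_S-X_S\hat\beta_{-S}(\lambda)\|^2}{|S|},\qquad
\hat\beta_{-S}(\lambda)=(X_{-S}^\top X_{-S}+n\lambda I)^{-1}X_{-S}^\top Y_{-S}.
$$

Let $\hat\lambda$ minimize $CV$ over a compact interval $\Lambda\subset(0,\infty)$ with $\lambda^*$ in its interior. Each fit uses the penalty $n\lambda$, whatever its training size. For $K$ folds, this is exactly the $(K-1)/K$ correction of Liu & Dobriban (2020).

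**Splitting schemes.** The sets are independent of the data, and are chosen in one of three ways.

- **(a) Leave-one-out.** Use all singletons.
- **(b) Repeated $K$-fold.** Use the folds of $B$ independent uniform partitions into $K$ equal parts. Here $K\ge2$ and $B\ge1$ are fixed, and $K$ divides $n$.
- **(c) Monte Carlo.** Draw a fraction $m$ from a law $\pi$ on $(0,1)$, and then a uniform set of size $\lceil nm\rceil$. Repeat this independently $B_n$ times, where $B_n\to\infty$ at any rate. We require $\int m^{-1/2}d\pi<\infty$.

**Notation.** The spectral distribution of $G=XX^\top/n$ converges to a compactly supported law $F$. This law has a nonzero density on $(0,\infty)$ (Silverstein & Choi, 1995), so its support is infinite. Write $\langle\varphi\rangle=\int\varphi(x)\,dF(x)$ and $h=x+\lambda$. We take $\lambda=\lambda^*$ unless stated otherwise.

For a hold-out fraction $m\in[0,1)$, define $s\ge0$ and two functions of $x$ by

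$$
\Big\langle\frac s{h+s}\Big\rangle=m,\qquad
\phi_m=\frac{h(h+s)^{-2}}{\langle h(h+s)^{-2}\rangle},\qquad
f_m=(1-m)\,\partial_m\phi_m. \tag{1}
$$

Put $f_\pi=\int f_m\,d\pi(m)$ and

$$
V(\pi)=\frac{2\langle f_\pi^2\rangle}{\langle f_\pi/h\rangle^2}.
$$

We write $V(m)$ when $\pi$ is the point mass at $m$.

**Theorem 1 (Limit law of the selected penalty).** *We have $\sqrt n(\hat\lambda-\lambda_n^*)\Rightarrow\mathcal N(0,V)$, where*

$$
V=V(0)\ \text{ in (a)},\qquad V=V(1/K)+W_K/B\ \text{ in (b)},\qquad V=V(\pi)\ \text{ in (c)}.
$$

*The constant $W_K\in[0,\infty)$ is given by the series (9). The posterior regret*

$$
\mathcal R_n=\mathbb E\big[\|\hat\beta(\hat\lambda)-\beta\|^2-\|\hat\beta(\lambda_n^*)-\beta\|^2\,\big|\,X,Y,\mathcal S\big]
$$

*satisfies $n\mathcal R_n\Rightarrow(\sigma^2/\lambda^*)\langle x/h^3\rangle\,V\chi_1^2$.*

Thus $V$ ranks the schemes both for estimating the penalty and for estimating $\beta$.

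**Structure of the proof.** The derivative of $CV$ is a Gaussian quadratic form whose conditional mean vanishes exactly at $\lambda_n^*$. As a result, only first-order random matrix limits are needed. We split the matrix of this form into a function of $G$ and orthogonal terms that depend on the partition. Repetition averages out the latter. See Sections A.1–A.3.

**A benchmark.** Given $X$, we have $Y\sim\mathcal N(0,\theta(G+\lambda_n^*I))$ with $\theta=\sigma^2/\lambda_n^*$ unknown. The Fisher information per observation for $(\log\theta,\lambda)$ converges to $\frac12\langle(1,1/h)^\top(1,1/h)\rangle$. The limiting Cramér–Rao bound for $\lambda$ is therefore

$$
V_{\rm ML}=\frac2{\langle h^{-2}\rangle-\langle h^{-1}\rangle^2}.
$$

## 3 The hold-out fraction

How much data should each split hold out? Let $h_-$ and $h_+$ be the smallest and largest values of $h$ on the support of $F$. Let $\delta=\langle x/h\rangle$ be the limiting degrees of freedom of optimal ridge, divided by $n$.

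**Theorem 2 (Leave-one-out is never optimal).** *Put $m_\pm=\langle h_\pm/(2h+h_\pm)\rangle$, so that $0<m_-<1/3<m_+<1$. Then $V'(m)<0$ on $[0,m_-]$ and $V'(m)>0$ on $[m_+,1)$. In particular,*

$$
V(m)<V(0)\qquad\text{for all }0<m\le(1-\delta)/3.
$$

*Every minimizer of $V$ tends to $1/3$ as $h_+/h_-\to1$. Moreover, if $\alpha^2/\sigma^2\to0$ with $F$ fixed, then for each $m\in[0,1)$,*

$$
\frac{V(m)-V_{\rm ML}}{V(0)-V_{\rm ML}}\to(1-3m)^2. \tag{2}
$$

**Why one third?** Rotate $Y$ to the eigenbasis of $G$, square its coordinates, and divide them by $h$. The means of the resulting variables are affine in $1/h$, with slope zero at the true penalty. At that penalty their variances are equal, so the slope is best estimated without weights.

The proof in Section A.4 shows that repeated CV estimates this slope with weights $h^2/(h+s)^3$. Leave-one-out has $s=0$, and gives too much weight to small eigenvalues. The weights are locally constant at $h=2s$, which is where $s/(h+s)=1/3$.

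**A simple sufficient condition.** Let $R^2=\langle x\rangle/(\langle x\rangle+\lambda^*)$ be the limiting proportion of response variance due to the signal. The rank of $G$ and Jensen's inequality give $\delta\le\min(\gamma,R^2)$. Hence repeated ten-fold CV beats leave-one-out if *either* $\gamma\le0.7$ *or* $R^2\le0.7$, for every covariance. For five folds the threshold is $0.4$. Any number of repetitions $B>W_K/[V(0)-V(1/K)]$ suffices, and this number does not grow with $n$.

### 3.1 A single partition

A single partition gains from the positive hold-out fraction, but pays the full cost $W_K$. Both effects have order $1/K$. To compare them, define

$$
\kappa=\frac1{\langle1/h\rangle},\qquad w=\frac\kappa h,\qquad \mu=\langle w^2\rangle,\qquad \nu_j=\langle w^j(w-\mu)^2\rangle.
$$

**Theorem 3 (Many folds).** *As $K\to\infty$, the limiting variance in scheme (b) is*

$$
V(0)\Big[1+\frac{c_{\rm cost}/B-c_{\rm gain}}K+O(K^{-2})\Big],
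$$

*where*

$$
c_{\rm cost}=1+\frac{2(\mu-1)\nu_1}{\nu_2},\qquad
c_{\rm gain}=6\Big(\frac{\nu_3-\nu_1^2}{\nu_2}-\frac{\nu_2}{\nu_1}\Big)>0.
$$

*For $\Sigma=I$, put $y=\delta^2/\gamma$ and $\xi=(1-\delta/\gamma)/(1-y)$. Then*

$$
c_{\rm cost}=1+\frac{2y}{\xi(1+y)},\qquad c_{\rm gain}=\frac{6y\xi}{1-y^2}.
$$

The proof is in Section A.5. With $B=1$, both orderings occur already for $\Sigma=I$.

- For weak signals, $c_{\rm gain}\to0$ and $c_{\rm cost}\to1$, so leave-one-out wins.
- For $\gamma>1$ and $\alpha^2/\sigma^2\to\infty$, the gain tends to $6\gamma/(\gamma^2-1)$ and the cost to $(\gamma+3)/(\gamma+1)$. So if $1<\gamma<2+\sqrt7$ and the signal is strong enough, one corrected $K$-fold partition beats leave-one-out for all large $K$.

## 4 Efficiency

No single fraction makes the weights $h^2/(h+s)^3$ constant. We now show that mixing the fractions removes the whole loss. Let $\hat\lambda_{\rm ML}$ maximize the marginal likelihood over $\Lambda$, with $\theta$ profiled out.

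**Theorem 4 (The uniform fraction is efficient).** *For every $\pi$ in scheme (c), $V(\pi)\ge V_{\rm ML}$. Equality holds if and only if $\pi$ is uniform on $(0,1)$. In that case*

$$
\sqrt n(\hat\lambda-\hat\lambda_{\rm ML})\to0\quad\text{in probability}.
$$

The efficient scheme does not depend on $\Sigma$, $\gamma$ or the signal strength. Its uniqueness holds separately in each model.

**Structure of the proof.** By (1), $dm/ds=\langle h(h+s)^{-2}\rangle$, which is the normalizing constant of $\phi_m$. Integration by parts gives

$$
\int_0^1f_m\,dm=-\phi_0+\int_0^1\phi_m\,dm=-w+\int_0^\infty\frac{h\,ds}{(h+s)^2}=1-w. \tag{3}
$$

The function $1-w$ gives the efficient likelihood score. Uniqueness follows by inverting a Stieltjes transform. See Section A.6.

### 4.1 The price of leave-one-out

The loss of leave-one-out has a closed form in terms of the population spectrum. Define

$$
y_k=\gamma\int\frac{\varsigma^2\kappa^k}{(\varsigma+\kappa)^{k+2}}\,dF_\Sigma(\varsigma),\qquad k\ge0.
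$$

**Theorem 5 (Relative efficiency).** *We have*

$$
\frac{V(0)}{V_{\rm ML}}=2y_0+(1-y_0)\frac{y_0y_2}{y_1^2}\ \ge\ 1+y_0.
$$

*For $\Sigma=I$ the ratio equals $1+\delta^2/\gamma$. For each $\gamma<1$, it is unbounded over covariances and signal strengths.*

**Examples.** For $\Sigma=I$, $\gamma=1$ and $\alpha^2/\sigma^2=6$, the ratio is $13/9$. It tends to $2$ as the signal grows, the same factor that Stein (1990) found for linear smoothing splines. Next take $\gamma=1/2$, with a tenth of the population eigenvalues equal to $0.01$ and the rest equal to $1$. As the signal grows, the ratio tends to about $5.2$. The proof and this limit are in Section A.7.

**Scope.** The regrets compared here have order $1/n$. This is consistent with the small differences between refitted methods in the experiments of Liu & Dobriban (2020). Our results are asymptotic and rely on the Gaussian random-effects model. For a fixed coefficient vector aligned with $\Sigma$, leave-one-out still tunes optimally to first order (Patil et al., 2021). We make no such claim for the other schemes.

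## A Appendix

Write $\tau_n=n^{-1}\operatorname{tr}$, $\|M\|_2^2=\tau_n(M^\top M)$ and $t=1-m$. A dot denotes $\partial_\lambda$ at fixed $m$. In Sections A.1–A.3, $\lambda$ ranges over $\Lambda$.

For some constant $C_0$, we have $\|G\|\le C_0$ with probability tending to one (Yin et al., 1988). We restrict all expectations to this event. Limits of random quantities are in probability.

### A.1 Exact identities

Let $Q$ be the coordinate projection onto a validation set $S$, and let $P=I-Q$. Define

$$
H=G+\lambda I,\qquad T=P(PHP+Q)^{-1}P,\qquad R=I-HT,\qquad L_S=\frac{R^\top R}{\tau_n(Q)}. \tag{4}
$$

Since $PHT=P$, we have $R=QR$. By the dual form of ridge regression, $RY$ is the vector of validation residuals, padded with zeros. Hence $CV=Y^\top LY/n$, where $L$ is the average of the $L_S$.

The relations $\dot T=-T^2$ and $THT=T$ give $\dot R=-RT$ and $RHT=0$. Therefore

$$
\operatorname{tr}(H\dot L_S)=-\frac2{\tau_n(Q)}\operatorname{tr}(RHTR^\top)=0. \tag{5}
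$$

Each derivative of $R$ has bounded operator norm and rank at most $|S|$. For every $k\ge0$, we obtain

$$
\sup_\Lambda\|\partial_\lambda^kL_S\|_2\le C_k\,\tau_n(Q)^{-1/2},\qquad
\sup_\Lambda\|\partial_\lambda^kL\|_2=O_P(1). \tag{6}
$$

In schemes (b) and (c), the second bound follows by averaging the first. In scheme (a), it follows from the leave-one-out formula $L=H^{-1}D^{-2}H^{-1}$. Here $D$ is the diagonal part of $H^{-1}$, and $D\succeq(C_0+\lambda)^{-1}I$.

### A.2 An orthogonal expansion for one split

Fix $m\in(0,1)$ and take $s$ from (1). Define

$$
u=\frac s{h+s},\qquad a=u-m,\qquad r=\frac{\langle a^2\rangle}{mt},\qquad N=\langle u(1-u)\rangle=mt(1-r),
$$

$$
\vartheta=t-rm,\qquad \eta=a^2-\vartheta a-\langle a^2\rangle,\qquad \omega=\frac u{m\sqrt{1-r}}.
$$

Then $0<r<1$ and $\langle a\rangle=\langle\eta\rangle=0$. Let a subscript $i$ on $a,\eta,\omega,h,w$ denote evaluation at $x_i$. Set $k_0=\omega^2$, and for $j\ge1$ set

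$$
k_j(x_0,\dots,x_j)=(-1)^j\omega_0\omega_j\Big[(a_0+a_j-\vartheta)\prod_{0<i<j}a_i+\sum_{0<l<j}\eta_l\prod_{0<i<j,\ i\ne l}a_i\Big]. \tag{7}
$$

Finally, let

$$
e_0=\langle f_m^2\rangle,\qquad e_j=(mt)^{-j}\int h_0h_j\,\dot k_j^2\,dF^{\otimes(j+1)}\quad(j\ge1). \tag{8}
$$

The constant in Theorem 1 is the following, evaluated at $m=1/K$ and $\lambda=\lambda^*$:

$$
W_K=\frac2{K\langle f_m/h\rangle^2}\sum_{j\ge2}\big[1+(-1)^j(K-1)^{1-j}\big]e_j. \tag{9}
$$

Now work in a tracial $W^*$-probability space with trace $\tau$. Let $g$ have law $F$ and be free from a pair of projections $\{q,q'\}$ with traces $m,m'\in(0,1)$. Freeness means that alternating products of centered elements from the two algebras have trace zero. We identify functions of $x$ with functions of $g$. Define $R$ and $L_q$ by (4), with $(g,q,\tau)$ in place of $(G,Q,\tau_n)$.

**Lemma 1.** *The series $\sum_je_j$ converges, and the following hold.*

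1. *For continuous $\varphi$, $\tau(\varphi\dot L_q)=\langle\varphi f_m/h\rangle$.*
2. *If $\tau(qq')=mm'$, then $\tau(\dot L_q\dot L_{q'})=\langle f_mf_{m'}/h^2\rangle$.*
3. *If $m=m'$ and $\tau(qq')=m^2+c\,mt$, then $\tau(h\dot L_qh\dot L_{q'})=\sum_{j\ge0}c^je_j$.*

*Proof.* **Step 1: factorization.** Put $b=(q-m)/(mt)$. Then

$$
\tau(b)=0,\qquad q=m(1+tb),\qquad mt\,b^2=1+(t-m)b.
$$

The element $Z=q/m+h(1-q)/(st)$ is block triangular with respect to $q$. Its diagonal blocks are invertible, so $Z$ is invertible. Since $Rq=q$ and $Rh(1-q)=0$, we have $RZ=q/m$. Also,

$$
uZ=\frac{uq}m+\frac{(1-u)(1-q)}t=1+ab.
$$

With $E=(1+ab)^{-1}$, it follows that $R=qEu/m$ and $L_q=uE^*qEu/m^3$.

**Step 2: centering.** The element $\Theta=bE$ is self-adjoint, and $E=1-a\Theta$. Hence

$$
E^*bE=\Theta-\Theta a\Theta,\qquad
E^*E=1-a\Theta-\Theta a+\Theta(a^2-\langle a^2\rangle)\Theta+r\,mt\,\Theta^2.
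$$

Moreover, $mt\,\Theta^2=mt\,E^*b^2E=E^*E+(t-m)E^*bE$. Solve these equations for $E^*E$, and substitute into $E^*qE=m(E^*E+tE^*bE)$. This gives

$$
L_q=\omega\,[\,1+\vartheta\Theta-a\Theta-\Theta a+\Theta\eta\Theta\,]\,\omega. \tag{10}
$$

**Step 3: orthogonality.** For $\varphi=\varphi^{(0)}\otimes\cdots\otimes\varphi^{(j)}$, write $\varphi[b]=\varphi^{(0)}b\,\varphi^{(1)}\cdots b\,\varphi^{(j)}$, and extend linearly. Call the tensor *reduced* if $\langle\varphi^{(i)}\rangle=0$ for $0<i<j$. Define $b'$ from $q'$ as $b$ was defined from $q$. For real reduced tensors $\varphi,\psi$ of orders $j,j'$,

$$
\tau(\varphi[b]^*\psi[b'])=\mathbf 1_{j=j'}\,\tau(bb')^j\int\varphi\psi\,dF^{\otimes(j+1)}. \tag{11}
$$

To see this, merge the two outermost factors using traciality, and split their product into its mean and centered part. Do the same with the middle factor $\varphi^{(0)}\psi^{(0)}$. Its centered part contributes zero by freeness, and its mean brings $b$ and $b'$ together. Split $bb'$ in the same way, and continue outward. If $j\ne j'$, a word of trace zero remains.

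By (11), $\|(ab)^j\|_2=r^{j/2}$. The remainder after $j$ terms of the series

$$
\Theta=b-bab+babab-\cdots
$$

is $\Theta(-ab)^j$, so this series converges in $L^2(\tau)$. Insert it into (10), expanding the two factors in $\Theta\eta\Theta$ one after the other. All resulting words are reduced. By (11), the double series converges absolutely in $L^2(\tau)$. Collecting the words with $j$ copies of $b$ gives

$$
L_q=\sum_{j\ge0}k_j[b].
$$

The functions $a$ and $\eta$ are centered for every $\lambda$, so their derivatives are centered too. Thus, for $j\ge1$, $\dot k_j$ is a sum of $O(j^2)$ reduced tensors. In each, all but at most two inner factors equal $a$. Hence $\|\dot k_j[b]\|_2\le Cj^2r^{j/2}$, locally uniformly in $\lambda$.

We may therefore differentiate term by term, and $\sum e_j<\infty$. Multiplication by $h^{1/2}$ on both sides preserves reducedness. All three claims now follow from (11), once we show that $h\dot k_0=f_m$.

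**Step 4: the leading term.** We have $\phi_m=u(1-u)/N$ and $hk_0=(ts/m)\phi_m$. Differentiating $\langle u\rangle=m$ gives $1+\dot s=m/N$. As a function of $x$, $k_0$ is proportional to $(h+s)^{-2}$. Therefore

$$
h\dot k_0=-\frac{2t}N\,\phi_m\,(u-\bar u) \tag{12}
$$

for some constant $\bar u$. The calculation in (5) gives $\langle h\dot k_0\rangle=\tau(h\dot L_q)=0$, so $\bar u=\langle\phi_mu\rangle$.

On the other hand, $dm/ds=N/s$ and $\partial_s\phi_m=-(2/s)\phi_m(u-\bar u)$. So (12) equals $t\,\partial_m\phi_m=f_m$. ∎

We record two consequences of (12).

First, uniformly for $x\in[0,C_0]$ and $\lambda\in\Lambda$, the quantities $u$ and $1-u$ are within constant factors of $m$ and $t$. So $N$ has order $mt$, and the oscillation of $u$ is $O(mt)$. It follows that $\phi_m$ and $f_m$ are bounded uniformly in $m$. At $m=0$, (1) gives $f_0=-2w(w-\mu)$.

Second, $-\langle f_m/h\rangle$ is a positive multiple of the covariance of $1/(h+s)$ and $1/h$ under the law $\phi_m\,dF$. Both functions are strictly decreasing, so this covariance is positive. Hence

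$$
J(\lambda):=-\langle f_\pi/h\rangle
$$

is positive and continuous on $\Lambda$. In schemes (a) and (b), we take $\pi$ to be the point mass at $0$ and at $1/K$, respectively.

### A.3 Proof of Theorem 1

**Asymptotic freeness.** We use two standard results. A normalized Wigner matrix whose entries have all moments finite is asymptotically free from any norm-bounded deterministic family with a limiting joint distribution (Anderson et al., 2010, Theorem 5.4.5). Conjugating one such deterministic family by a Haar orthogonal matrix makes it asymptotically free from another (Collins & Śniady, 2006).

Let $Q,Q'$ be coordinate projections such that $\tau_n(Q)$, $\tau_n(Q')$ and $\tau_n(QQ')$ converge. View $U$ as the off-diagonal block of a Wigner matrix $\mathsf W$ of size $n+p$. Then

$$
G\oplus0=n^{-1}(I\oplus0)\,\mathsf W\,(0\oplus\Sigma)\,\mathsf W\,(I\oplus0).
$$

By the first result, the joint moments of $(G,Q,Q')$ have limits that do not depend on the entry law. For Gaussian entries, $G$ is orthogonally invariant. The second result then identifies the limits with the moments of $(g,q,q')$.

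Uniform polynomial approximation extends this convergence to the inverse in (4) and to continuous functions of $G$. For random sets we condition on the sets. Independent uniform sets with limiting fractions $m,m'$ have $\tau_n(QQ')\to mm'$.

**Scheme (b).** Put $A=H^{1/2}\dot LH^{1/2}$, which has bounded operator norm. In Lemma 1(3), we have $c=1$ for identical folds, $c=-1/(K-1)$ for distinct folds of one partition, and $c=0$ for different partitions. Averaging over pairs gives

$$
\tau_n(\dot L)\to-J(\lambda),\qquad
\|A\|_2^2\to e_0+\frac1{BK}\sum_{j\ge1}\big[1+(-1)^j(K-1)^{1-j}\big]e_j. \tag{13}
$$

The term $j=1$ vanishes.

**Schemes (a) and (c).** We claim that for each $\lambda$,

$$
\|\dot L-(f_\pi/h)(G)\|_2\to0. \tag{14}
$$

In (c), let $\Delta_i=\dot L_{S_i}-(f_{m_i}/h)(G)$. By (6), $\|\Delta_i\|_2\le Cm_i^{-1/2}$. Fix $\epsilon>0$. The terms with $m_i<\epsilon$ contribute at most $C\int_0^\epsilon m^{-1/2}d\pi$ to the expected norm of $B_n^{-1}\sum_i\Delta_i$. The remaining part has expected squared norm at most

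$$
\frac C{\epsilon B_n}+\mathbb E\big[\,|\tau_n(\Delta_1\Delta_2)|\,\mathbf 1_{m_1,m_2\ge\epsilon}\big].
$$

Given $m_1,m_2$, parts 1 and 2 of Lemma 1 show that $\tau_n(\Delta_1\Delta_2)\to0$. Apply bounded convergence, and then let $\epsilon\to0$. This proves (14) in scheme (c).

In (a), let $X_i$ denote the $i$th row of $X$. Then

$$
D_{ii}^{-1}=\lambda\big[1+X_i(X_{-i}^\top X_{-i}+n\lambda I)^{-1}X_i^\top\big].
$$

Given $X_{-i}$, the quadratic form has variance $O(1/n)$. By the rank-one resolvent identity, its conditional mean is within $O(1/n)$ of $\operatorname{tr}[\Sigma(X^\top X+n\lambda I)^{-1}]$, which does not depend on $i$. Since $\tau_n(D)\to1/\kappa$, we get $\|D-I/\kappa\|_2\to0$. Hence $\|L-w^2(G)\|_2\to0$.

The second derivatives are bounded by (6), so finite differences extend this convergence to first derivatives. Finally, $\dot w=-w(w-\mu)/\kappa$, so $h\,\partial_\lambda(w^2)=f_0$. This proves (14) in scheme (a).

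**Linearization.** In all three schemes, $J_n:=-\tau_n(\dot L)$ converges pointwise to $J$. By (6), the convergence is uniform on $\Lambda$.

Write $Y=\sqrt\theta\,H_*^{1/2}z$, where $H_*=G+\lambda_n^*I$ and $z\sim\mathcal N(0,I_n)$ is independent of $(X,\mathcal S)$. By (5),

$$
\theta^{-1}CV'(\lambda)=(\lambda-\lambda_n^*)J_n(\lambda)+n^{-1/2}Z_n(\lambda),
$$

where

$$
Z_n=n^{-1/2}(z^\top Mz-\operatorname{tr}M),\qquad M=H_*^{1/2}\dot LH_*^{1/2}.
$$

The conditional variance of $\partial_\lambda^kZ_n$ is $2\|\partial_\lambda^kM\|_2^2$. Combine (6) with the inequality $\sup_\Lambda\varphi^2\le C\int_\Lambda(\varphi^2+\dot\varphi^2)$. This gives $\sup_\Lambda(|Z_n|+|\dot Z_n|)=O_P(1)$.

With probability tending to one, $CV'$ is therefore negative at the left end of $\Lambda$ and positive at the right end. So $\hat\lambda$ is a stationary point, and

$$
\sqrt n(\hat\lambda-\lambda_n^*)=-\frac{Z_n(\hat\lambda)}{J_n(\hat\lambda)}=-\frac{Z_n(\lambda^*)}{J(\lambda^*)}+o_P(1). \tag{15}
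$$

The first equality gives consistency, which justifies the second.

In $Z_n(\lambda^*)$ we may replace $M$ by $A$ in scheme (b), and by $f_\pi(G)$ in the other schemes. Indeed, the differences vanish in $\|\cdot\|_2$. Both replacements have bounded operator norm. After diagonalizing them, the Lindeberg theorem applies conditionally on $(X,\mathcal S)$. Equations (13) and (14) give the stated variances.

**Regret.** Since $\hat\beta(\lambda_n^*)$ is the posterior mean,

$$
\mathcal R_n=\|\hat\beta(\hat\lambda)-\hat\beta(\lambda_n^*)\|^2
=(\hat\lambda-\lambda_n^*)^2\cdot\frac1nY^\top G(G+\hat\lambda I)^{-2}H_*^{-2}Y.
$$

The last factor converges to $(\sigma^2/\lambda^*)\langle x/h^3\rangle$. ∎

### A.4 Proof of Theorem 2

Use the variable $v=1/h$, which lies in $\mathcal I=[1/h_+,1/h_-]$. Put $\rho(v)=v/(1+sv)^3$. By (1), $f_m$ is $\rho$ times an affine function of $v$, and $\langle f_m\rangle=0$. Hence

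$$
V(m)=2\langle\psi^2\rangle,\qquad
\psi=\frac{\rho(v)(v-c)}d,\qquad c=\frac{\langle\rho v\rangle}{\langle\rho\rangle},\qquad d=\langle\rho\,(v-c)^2\rangle. \tag{16}
$$

For every $s$, we have $\langle\psi\rangle=0$ and $\langle\psi v\rangle=1$.

**Sign of the derivative.** Differentiating gives $\partial_s\psi=-\rho\chi$, where

$$
\chi(v)=\frac{3v(v-c)}{d(1+sv)}+\text{an affine function},\qquad
\chi''(v)=\frac{6(1+sc)}{d(1+sv)^3}>0.
$$

The two constraints on $\psi$ give $\langle\rho\chi\rangle=\langle\rho\chi v\rangle=0$. By Jensen's inequality, $\chi(c)<0$.

The function $\chi$ has two zeros in $\mathcal I$. If it had none, then $\langle\rho\chi\rangle<0$. If it had only one, $v_0$, then $\chi(v)(v-v_0)$ would have constant sign and nonzero weighted mean. By convexity, the zeros satisfy $v_1<c<v_2$, and $\chi(v)(v-v_1)(v-v_2)>0$ elsewhere.

Write $c=\ell v_1+(1-\ell)v_2$ with $0<\ell<1$, and define

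$$
\Xi(v)=\ell\,\frac{\rho(v)-\rho(v_2)}{v-v_2}+(1-\ell)\,\frac{\rho(v)-\rho(v_1)}{v-v_1}.
$$

Then $\rho(v)(v-c)-(v-v_1)(v-v_2)\Xi(v)$ is affine in $v$, and so is orthogonal to $\rho\chi$. It follows that

$$
\partial_sV=-\frac4d\,\big\langle\rho\chi\,(v-v_1)(v-v_2)\,\Xi\big\rangle.
$$

Now $\rho'(v)=(1-2sv)/(1+sv)^4$. If $s\le h_-/2$, then $\rho$ is strictly increasing on $\mathcal I$, so $\Xi>0$ and $\partial_sV<0$. If $s\ge h_+/2$, the signs reverse. The inequalities are strict because $F$ has infinite support.

We have $dm/ds>0$, and $s=h_\pm/2$ corresponds to $m=m_\pm$. This proves the monotonicity claims. Furthermore,

$$
m_-\ge\Big\langle\frac{\lambda^*}{3h}\Big\rangle=\frac{1-\delta}3,\qquad
\frac{h_-}{2h_++h_-}\le m_-<m_+\le\frac{h_+}{2h_-+h_+}.
$$

These bounds give the comparison with $V(0)$ and the limit of the minimizers.

**Weak signals.** Let $\Pi$ be the projection in $L^2(F)$ onto the orthogonal complement of $\{1,v\}$. The two constraints on $\psi$ imply

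$$
V(m)-V_{\rm ML}=2\langle(\Pi\psi)^2\rangle.
$$

Put $\epsilon=1/\lambda^*\to0$, and write $v=\bar v(1+\epsilon\zeta)$ with $\bar v=\langle v\rangle$. Uniformly in $x$, we have $\zeta\to\langle x\rangle-x$ and $sv\to m/t$. Hence $v\rho'/\rho\to1-3m$. Expanding (16) gives

$$
\psi=\frac{1+o(1)}{\epsilon\bar v\langle\zeta^2\rangle}\big[\zeta-\zeta_0+\epsilon(1-3m)\zeta^2+o(\epsilon)\big].
$$

Here the prefactor and $\zeta_0=O(\epsilon)$ do not depend on $x$. The projection $\Pi$ removes $\zeta-\zeta_0$. Also, $\langle(\Pi\zeta^2)^2\rangle$ has a positive limit, because $x^2$ is not affine on the support of $F$. This proves (2). ∎

### A.5 Proof of Theorem 3

Let $m=1/K$. By the implicit function theorem, $s$ is smooth in $(m,\lambda)$ near $m=0$, with $s=\kappa m+O(m^2)$.

**The gain.** By (16), $\psi$ is proportional to

$$
\Psi=w(w-\mu)+3m\,[\nu_1w-w^2(w-\mu)]+O(m^2).
$$

Up to $O(m^2)$, we have $\langle\Psi^2\rangle=\nu_2-6m(\nu_3-\nu_1^2)$ and $\langle\Psi w\rangle=\nu_1-3m\nu_2$. Since $V(m)=2\kappa^2\langle\Psi^2\rangle/\langle\Psi w\rangle^2$,

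$$
V(0)=2\kappa^2\nu_2/\nu_1^2,\qquad V(m)=V(0)\,[1-c_{\rm gain}m+O(m^2)]. \tag{17}
$$

Theorem 2 shows that $c_{\rm gain}>0$.

**The cost.** The following expansions hold uniformly in $x$, and may be differentiated in $\lambda$:

$$
a=m(w-1)+O(m^2),\quad \eta=-m(w-1)+O(m^2),\quad \vartheta=1+O(m),\quad \omega=w+O(m).
$$

By (7) and (8), $e_j\le C^jm^{j-2}$. So the terms with $j\ge3$ contribute $O(m^2)$ to (9).

For $j=2$, we have $k_2=-2m\,w_0(w_1-1)w_2+O(m^2)$. From $\dot w=-w(w-\mu)/\kappa$,

$$
\langle hw^2\rangle=\kappa,\qquad\langle hw\dot w\rangle=0,\qquad\langle h\dot w^2\rangle=\nu_1/\kappa,\qquad\langle\dot w^2\rangle=\nu_2/\kappa^2.
$$

Therefore $e_2=4[\nu_2+2(\mu-1)\nu_1]+O(m)$, while $e_0=4\nu_2+O(m)$. This gives $W_K=V(0)\,c_{\rm cost}\,m+O(m^2)$.

**Population formulas.** Expanding $\kappa\langle(h-\epsilon\kappa)^{-1}\rangle=\sum_{j\ge0}\langle w^{j+1}\rangle\epsilon^j$ and taking the reciprocal gives

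$$
\Omega:=1-\frac{\kappa(\lambda-\epsilon\kappa)}{\kappa(\lambda)}=\mu\epsilon+\nu_1\epsilon^2+\nu_2\epsilon^3+(\nu_3-\nu_1^2)\epsilon^4+O(\epsilon^5).
$$

In this ratio, $\kappa(\cdot)$ denotes $\kappa$ as a function of the penalty. The Marchenko–Pastur equation (Silverstein, 1995) states that

$$
\lambda=\kappa\Big[1-\gamma\int\frac\varsigma{\varsigma+\kappa}\,dF_\Sigma(\varsigma)\Big].
$$

In particular, $\delta=\gamma\int\varsigma/(\varsigma+\kappa)\,dF_\Sigma$, so $y_0\le\delta<1$. Subtracting the equations at $\lambda$ and at $\lambda-\epsilon\kappa$ gives

$$
\epsilon=\Omega\Big(1-\sum_{k\ge0}y_k\Omega^k\Big).
$$

Invert this series, and write $c_k=\mu y_k$. We obtain

$$
\mu=\frac1{1-y_0},\quad\nu_1=\mu^2c_1,\quad\nu_2=\mu^3(2c_1^2+c_2),\quad\nu_3-\nu_1^2=\mu^4(5c_1^3+5c_1c_2+c_3). \tag{18}
$$

For $\Sigma=I$, we have $y_0=y$ and $c_k=y\xi^k(1-y)^{k-1}$. The last three expressions in (18) become

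$$
\mu^2y\xi,\qquad \mu^3y\xi^2(1+y),\qquad \mu^4y\xi^3(1+3y+y^2).
$$

Substitution gives the stated constants. ∎

### A.6 Proof of Theorem 4

**The bound.** Since $\langle f_\pi\rangle=0$, the Cauchy–Schwarz inequality gives $V(\pi)\ge V_{\rm ML}$. Equality holds exactly when $f_\pi=c(1-w)$ on the support of $F$, for some constant $c$. By (3), the uniform law satisfies this condition. The boundary term at $m=1$ in (3) vanishes because $\phi_m$ is bounded.

**Equivalence with maximum likelihood.** The estimator $\hat\lambda_{\rm ML}$ minimizes

$$
\log(Y^\top H^{-1}Y)+n^{-1}\log\det H.
$$

The derivative is a positive multiple of $Y^\top\widetilde MY$, where $\widetilde M=H^{-1}-H^{-2}/\tau_n(H^{-1})$. This matrix has bounded derivatives, and satisfies

$$
\operatorname{tr}(H\widetilde M)=0,\qquad \|\widetilde M-((1-w)/h)(G)\|_2\to0.
$$

These are the only properties of $\dot L$ used to derive (15). So (15) also holds for $\hat\lambda_{\rm ML}$. By (3) and (14), its leading term agrees with that of uniform CV up to $o_P(1)$.

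**Uniqueness.** Suppose that $f_\pi=c(1-w)$ on the support of $F$. Regard $m$ as a function of $s$, and put $\varrho=-m''/m'$. Then $0<\varrho(s)\le2/(\lambda^*+s)$, and (1) becomes

$$
\frac{f_m}h=\frac t{m'(s)^2}\Big[\frac{\varrho(s)}{(h+s)^2}-\frac2{(h+s)^3}\Big].
$$

Transport the signed measure $\pi-c\,\mathrm{Unif}(0,1)$ to the variable $s$, and multiply it by $t/m'(s)^2$. Call the result $\zeta$. The multiplier is positive and at most $C(1+s)^3$, so $\int(1+s)^{-3}d|\zeta|<\infty$. The function

$$
z\mapsto\int\Big[\frac{\varrho(s)}{(z+s)^2}-\frac2{(z+s)^3}\Big]d\zeta(s)
$$

is therefore analytic for $\operatorname{Re}z>0$. By (3), it vanishes on the infinite compact set $\lambda^*+\operatorname{supp}F$. Hence it vanishes identically.

Put $\Phi(s)=\int_{(0,s]}\varrho\,d\zeta$. Using $(z+s)^{-2}=\int_s^\infty2(z+s')^{-3}ds'$ and Fubini's theorem, we get

$$
\int(z+s)^{-3}\,[\Phi(s)\,ds-d\zeta(s)]=0\qquad\text{for all }z>0.
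$$

Now $2(z+s)^{-3}=\int_0^\infty x^2e^{-x(z+s)}dx$. Applying the uniqueness theorem for Laplace transforms twice gives $d\zeta=\Phi(s)\,ds$. Thus $\Phi(s)=\int_0^s\varrho(s')\Phi(s')\,ds'$, and Grönwall's inequality gives $\Phi=0$.

It follows that $\zeta=0$, so $\pi=c\,\mathrm{Unif}(0,1)$. Comparing total masses gives $c=1$. ∎

### A.7 Proof of Theorem 5

We have $V_{\rm ML}=2\kappa^2/(\mu-1)$. By (17) and (18),

$$
\frac{V(0)}{V_{\rm ML}}=\frac{(\mu-1)\nu_2}{\nu_1^2}=y_0\Big(2+\frac{c_2}{c_1^2}\Big)=2y_0+(1-y_0)\frac{y_0y_2}{y_1^2}.
$$

The Cauchy–Schwarz inequality gives $y_0y_2\ge y_1^2$. For $\Sigma=I$ this is an equality, and $y_0=\delta^2/\gamma$.

Finally, let $\gamma<1$, and let $F_\Sigma$ be supported away from zero. As $\lambda^*\to0$, we have $\kappa\le\lambda^*/(1-\gamma)\to0$. Hence

$$
\frac{V(0)}{V_{\rm ML}}\to2\gamma+(1-\gamma)\,\frac{\int\varsigma^{-2}\,dF_\Sigma}{\big(\int\varsigma^{-1}\,dF_\Sigma\big)^2}.
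$$

Let $F_\Sigma$ put mass $\epsilon$ at $\epsilon^2$ and the remaining mass at $1$. The last fraction is then asymptotic to $1/\epsilon$ as $\epsilon\to0$, so the ratio is unbounded. ∎
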